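\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\sect}[1]{\begin{center}\textbf{#1}\end{center}}

\begin{document}

\noindent{\scriptsize UDC 519.8}

\begin{center}
{\large\textbf{A FASTER EXACT ALGORITHM FOR MINIMIZING DELIVERY AND STORAGE
COSTS WITH BOUNDED SUPPLY VOLUMES}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\footnotesize
A demand for $P$ units is covered by $n$ suppliers. A delivery from supplier $i$
has a volume in $[m_i,M_i]$ and a fixed plus linear cost, and the unit storage
cost is $c$. For nonnegative integer data and at most one delivery per supplier,
we find an exact optimum in $O(ncP\log^3 n)$ arithmetic operations. The bound of
Burlakova and Servakh was $O(n^3c^2P\sum_i(M_i-m_i))$. The gain comes from an
estimate for lower envelopes of parabolic arcs with integer parameters. If
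repeated deliveries are allowed and $m=\min_i m_i\ge1$, then
$O(ncP\lceil P/m\rceil\log n)$ operations suffice.\par}

\sect{\S 1. Statement of the problem}

A product is used at a constant rate $\lambda$, and $P$ units of it have to be
bought from $n\ge2$ suppliers. Supplier $i$ ships at least $m_i$ units at a time
and at most $M_i$ units in total, and charges $\alpha_i+\beta_ix$ for a delivery
of volume $x$. Each delivery arrives when the previous one is used up, so at unit
storage cost $c$ it costs $cx^2/(2\lambda)$ to store. The unknowns are the
numbers of deliveries $r_i\ge0$ and their real volumes $x_{ij}$:
\begin{gather}
\sum_{i=1}^n\sum_{j=1}^{r_i}
 \Bigl(\alpha_i+\beta_ix_{ij}+\frac{c\,x_{ij}^2}{2\lambda}\Bigr)\to\min,
 \label{obj}\\
\sum_{i=1}^n\sum_{j=1}^{r_i}x_{ij}\ge P,\label{dem}\\
x_{ij}\ge m_i,\qquad \sum_{j=1}^{r_i}x_{ij}\le M_i,\qquad i=1,\dots,n.\label{cap}
\end{gather}
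The \emph{single-delivery} problem has the additional condition
\begin{equation}\label{one}
r_i\le1,\qquad i=1,\dots,n.
\end{equation}
Throughout, the data are nonnegative integers with $\lambda,c,P\ge1$,
$m_i\le M_i$ and $\sum_iM_i\ge P$. Running time is the number of arithmetic
operations and comparisons. Our algorithms are deterministic and handle only
numbers of polynomial length.

The problem is NP-hard already without the storage term \cite{ERSC}. For that
case, the structure of optimal solutions is described in \cite{CP}, and
pseudopolynomial algorithms and approximation schemes are given in
\cite{ERSC,CERSW}; see \cite{NKC} for approximation with more general costs.
Burlakova and Servakh \cite{BS} proved that \eqref{obj}--\eqref{one} has an
optimal solution on a grid of step $1/(Hc)$ for some $H\le n$. Dynamic
programming over these grids gave their main result, the running time
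\begin{equation}\label{old}
O\Bigl(n^3c^2P\sum_{i=1}^n(M_i-m_i)\Bigr).
\end{equation}
For \eqref{obj}--\eqref{cap} they state the same bound with $n^3$ replaced by
$N^3$, where $N=\sum_i\lfloor P/m_i\rfloor$. We know of no later improvement,
although standard matrix searching \cite{SMAWK}, applied to their recursion,
would reduce \eqref{old} to $O(n^3cP)$.

Fine grids are really needed in that approach. For example, if
$\alpha_i=\beta_i=0$, $m_i=1$, $M_i=2$ and $P=n+1$, then the only optimal
solution of \eqref{obj}--\eqref{one} takes $1+1/n$ units from each supplier.

We therefore use no grid, and store the cost of partial solutions as a lower
envelope of parabolic arcs. The main new fact is that integrality of the data
makes $O(cP\log n)$ arcs sufficient (Theorem~\ref{T1}). This gives the running
time $O(ncP\log^3n)$ for \eqref{obj}--\eqref{one} (Theorem~\ref{T2}). When
$m_i=M_i$ the problem is the covering form of the knapsack problem. For fixed $c$
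our bound is thus within a factor $\log^3n$ of Bellman's bound $O(nP)$ for this
special case; see \cite{SS} for the current state of that bound. For
\eqref{obj}--\eqref{cap} with $m=\min_im_i\ge1$ we obtain
$O(ncP\lceil P/m\rceil\log n)$ (Theorem~\ref{T3}).

Several of our tools are known. Equality of marginal costs underlies Lemma~1 of
\cite{BS}, and in \cite{MHS} the marginal cost is fixed in order to turn a
similar problem into knapsack problems. Dynamic programming with pruned lists of
quadratic functions is used in other settings in \cite{MHRF,BFGK}. The tree in
\S3 is the usual segment tree. Lemma~\ref{gap} is an instance of the classical
separation of roots by an integer discriminant \cite{Mah}.

\sect{\S 2. Sparsity of the cost function}

In this section and the next we study problem \eqref{obj}--\eqref{one}. Multiply
volumes by $c$ and costs by $2\lambda c$, and put
\[
V=cP,\quad l_i=cm_i,\quad u_i=cM_i,\quad a_i=2\lambda c\alpha_i,\quad
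b_i=\lambda\beta_i .
\]
A delivery of volume $y$ now costs $f_i(y)=a_i+2b_iy+y^2$. A \emph{plan} $(S,y)$
is a set $S$ of suppliers together with volumes $y_i\in[l_i,u_i]$, $i\in S$,
whose sum is at least $V$. Its cost is $\sum_{i\in S}f_i(y_i)$. An optimal plan
exists by compactness. A plan is \emph{integral} if all its volumes are integers.
For real $t$ define
\[
Y_i(t)=\min\{u_i,\max\{l_i,\,t-b_i\}\}.
\]

\begin{lem}\label{price}
Let $(S,y)$ be an optimal plan in which some $y_j$ is not an integer, and let
$t=b_j+y_j$. Then $\sum_{i\in S}y_i=V$, and $y_i=Y_i(t)$ for all $i\in S$.
\end{lem}

\begin{proof}
We have $l_j<y_j<u_j$ and $f_j'(y_j)=2t>0$. If the total volume exceeded $V$, a
small decrease of $y_j$ would improve the plan. If $y_i<Y_i(t)$, then $y_i<u_i$
and $f_i'(y_i)<2t$, so moving a small volume from $j$ to $i$ would improve it. If
$y_i>Y_i(t)$, then $y_i>l_i$ and $f_i'(y_i)>2t$, and the opposite move would do
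so.
\end{proof}

It follows that $t$ is the same for all fractional components. We call it the
\emph{price} of the plan.

The integers $b_i+l_i$ and $b_i+u_i$ are the \emph{breakpoints} of supplier $i$.
Fix an interval $J=[\tau,\tau']$ with integer ends $\tau<\tau'$. A supplier is
\emph{settled} on $J$ if none of its breakpoints lies in the interior of $J$. To
such a supplier we assign the triple
\[
e_i=\begin{cases}
(0,\;y,\;f_i(y)), & \text{if $Y_i(t)$ equals a constant $y\in\{l_i,u_i\}$ on $J$},\\
(1,\;-b_i,\;a_i-b_i^2), & \text{if $Y_i(t)=t-b_i$ on $J$}.
\end{cases}
\]
This triple does not change when $J$ is replaced by a subinterval. Let $S$ be a
set of settled suppliers and $(H,v,I)=\sum_{i\in S}e_i$. Since
$f_i(t-b_i)=a_i-b_i^2+t^2$, we have
\begin{equation}\label{param}
\sum_{i\in S}Y_i(t)=v+Ht,\qquad \sum_{i\in S}f_i(Y_i(t))=I+Ht^2,\qquad t\in J.
\end{equation}

Accordingly, a \emph{state} is any integer triple $A=(H,v,I)$ with $H\ge0$ and
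$v+H\tau\ge0$, and $\sum_{i\in S}e_i$ is the \emph{state of $S$}. The \emph{arc}
of $A$ is the function $Q_A$ given by
\[
Q_A(v+Ht)=I+Ht^2,\qquad t\in J,
\]
and equal to $+\infty$ outside its \emph{domain} $[v+H\tau,\,v+H\tau']$. For
$H=0$ the domain is one point. For $H\ge1$ we have $Q_A(s)=I+(s-v)^2/H$ on the
domain, with derivative $2t_A(s)$, where $t_A(s)=(s-v)/H$. The ends of the domain
are nonnegative integers, and $t_A$ equals $\tau$ at the left end and $\tau'$ at
the right end. Distinct states with $H\ge1$ give distinct polynomials.

The next lemma says that two arcs cannot cross with almost equal slopes.

\begin{lem}\label{gap}
Let $A=(H_1,v_1,I_1)$ and $B=(H_2,v_2,I_2)$ be states with $H_1,H_2\ge1$. If
$Q_A(s)=Q_B(s)<\infty$ and $t_A(s)\ne t_B(s)$, then
$|t_A(s)-t_B(s)|\ge1/\sqrt{H_1H_2}$.
\end{lem}

\begin{proof}
Put $t_1=t_A(s)$ and $t_2=t_B(s)$. Then $v_1-v_2=H_2t_2-H_1t_1$ and
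$I_1-I_2=H_2t_2^2-H_1t_1^2$. Substitution gives
\[
(v_1-v_2)^2+(I_1-I_2)(H_1-H_2)=H_1H_2(t_1-t_2)^2 .
\]
The left side is an integer and the right side is positive, so both are at
least~$1$.
\end{proof}

The \emph{envelope} of a finite set $L$ of states is $F_L=\min_{A\in L}Q_A$.

\begin{thm}\label{T1}
Every finite set $L$ of states with $H\le n$ has a subset $L'$ such that
$F_{L'}=F_L$ on $[0,V]$ and
\[
|L'|\le(V+1)\bigl(3\lfloor\log_2n\rfloor+4\bigr).
\]
\end{thm}

\begin{proof}
Among the states with $H=0$, keep the one with the least $I$ for each
$v\in\{0,\dots,V\}$. Divide the states with $H\ge1$ into
$\lfloor\log_2n\rfloor+1$ classes $h\le H<2h$, where $h=1,2,4,\dots$ Put $W=V+1$.
It suffices to show that at most $3W$ states of one class reproduce the envelope
$F$ of this class on $[0,V]$.

Cut $(0,W)$ by finitely many points into open intervals, called \emph{pieces}, on
each of which either $F=Q_A<\infty$ for one state $A$, the \emph{label} of the
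piece, or $F=+\infty$. Pieces of the second kind are \emph{gaps}. Unite
neighbouring gaps, and neighbouring pieces with equal labels. We keep the states
that occur as labels.

Let $s\in[0,V]$ and $F(s)=Q_A(s)<\infty$. The domain of $A$ contains a one-sided
neighbourhood of $s$ in $[0,W]$. On a smaller such neighbourhood, with $s$
removed, we have $Q_B=F\le Q_A$ for a label $B$. Passing to the limit gives
$Q_B(s)=F(s)$. So the labels reproduce $F$ on all of $[0,V]$.

To count the pieces, put $t(s)=t_A(s)$ on a piece with label $A$, and $t(s)=\tau$
on a gap. This function takes values in $J$, and inside a piece it grows at rate
at most $1/h$. Also $t(0+)=\tau$, because no domain extends to the left of $0$.
Consider a point $s$ between two neighbouring pieces. There are two cases.

\emph{(a) The domain of the left label ends at $s$, or the domain of the right
label begins at $s$.} This is always so if one of the two pieces is a gap. Then
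$t(s-)=\tau'$ or $t(s+)=\tau$, so $t$ does not jump upwards at $s$. Moreover $s$
is an integer, so there are at most $W-1$ such points.

\emph{(b) The left label $A$ and the right label $B$ are both finite on a
neighbourhood of $s$.} Then $Q_A-Q_B$ is nonpositive just to the left of $s$ and
nonnegative just to the right. Hence $Q_A(s)=Q_B(s)$ and $t_A(s)\ge t_B(s)$. If
equality held, the nonzero polynomial $Q_A-Q_B$, of degree at most two, would
have a double root at $s$ and the same strict sign on both sides. So
$t_A(s)>t_B(s)$, and by Lemma~\ref{gap} the function $t$ drops at $s$ by at least
$1/(2h)$.

If there are $d$ points of type (b), then
\[
\tau\le t(W-)\le\tau+\frac Wh-\frac d{2h},
\]
so $d\le2W$. The number of pieces is at most $1+(W-1)+2W=3W$.
\end{proof}

The bound does not depend on the length of $J$ or on the size of the costs. The
subset $L'$ is also easy to compute.

\begin{lem}\label{comp}
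If $L$ is sorted lexicographically by $(H,v)$, then the subset $L'$ of
Theorem~\ref{T1} can be found in $O(|L|\log n)$ operations. The envelope of a
sorted list of states with a common $H\ge1$ can be found in linear time.
\end{lem}

\begin{proof}
For each pair $(H,v)$ retain only the least $I$. The states with $H=0$ need one
pass, so let $A,B$ be distinct states with $H_A,H_B\ge1$.

Suppose that the domain of $A$ begins and ends earlier than that of $B$. If the
domains meet, then $t_B=\tau$ at the left end of their intersection and
$t_A=\tau'$ at its right end. The affine function $t_A-t_B$ is therefore
nonnegative there, and $Q_A-Q_B$ does not decrease. Hence, whether or not the
domains meet, $Q_A\le Q_B$ to the left of some point and $Q_B\le Q_A$ to the right
of it. This applies to any two states with equal $H$. If such states are taken in
order of increasing $v$, each new arc replaces a terminal part of the current
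envelope. Keeping the pieces on a stack, as in \cite{FH}, we obtain the envelope
in linear time.

In the remaining case one domain, say that of $A$, lies in the other. Then
$H_A\le H_B$, so $Q_A-Q_B$ is convex on the domain of $A$, and the set where
$Q_A<Q_B$ is an interval.

Thus the sequence of labels of an envelope of $k$ arcs never contains a
subsequence $A,B,A,B$. Consecutive labels differ, even across a gap, since
domains are intervals. Such a sequence is a Davenport--Schinzel sequence of order
two and has at most $2k-1$ terms \cite{SA}. Two envelopes can therefore be merged
by one sweep, in time linear in the number of their arcs. A class contains at
most $n$ values of $H$, so $\lceil\log_2n\rceil$ rounds of pairwise merging
produce its envelope, from which we read off the labels. The ends of the pieces
are roots of rational polynomials of degree at most two, and two such roots are
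compared exactly in $O(1)$ rational operations.
\end{proof}

\sect{\S 3. The algorithm}

The algorithm has two stages and returns the cheapest plan found in either.

\emph{The first stage} finds the best integral plan. For $s=0,\dots,V$, let
$\psi_k(s)$ be the least cost of obtaining at least $s$ units in integer volumes
from the first $k$ suppliers. Then $\psi_0(0)=0$, $\psi_0(s)=+\infty$ for $s>0$,
and
\[
\psi_k(s)=\min\begin{cases}
\psi_{k-1}(s),\\
f_k(l_k)\quad\text{(only if $s\le l_k$)},\\
\min\{\psi_{k-1}(j)+f_k(s-j):\ j=0,\dots,V,\ \ l_k\le s-j\le u_k\}.
\end{cases}
\]
If $l_k=u_k$, the last line has at most one term. Otherwise it is the envelope of
the states $(1,\,j-b_k,\,\psi_{k-1}(j)+a_k-b_k^2)$ with $\psi_{k-1}(j)<\infty$,
for the interval $[b_k+l_k,b_k+u_k]$. By Lemma~\ref{comp} it is evaluated for all
$s$ in $O(V)$ operations; at the common end of two pieces we take the smaller
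value. The stage takes $O(nV)$ operations.

\emph{The second stage} handles the case in which no optimal plan is integral. It
is omitted if $l_i=u_i$ for all $i$. The distinct breakpoints cut the interval
between the least and the greatest of them into at most $2n-1$ closed intervals.
Take these, in order, as the leaves of a balanced binary tree, and identify each
node with the union $J$ of the leaves below it. Let $G(J)$ be the set of
suppliers that are settled on $J$ but not on its parent. At the root, $G(J)$
consists of all suppliers settled there. Every supplier is settled on every leaf,
so along a path from the root to a leaf the sets $G(J)$ partition
$\{1,\dots,n\}$.

We maintain a list $L$ of states. Each state carries a \emph{witness}, that is, a
set of suppliers processed so far whose state it is. The following procedure is
started at the root with $L=\{(0,0,0)\}$ and the empty witness.

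\medskip\noindent
\textbf{Procedure} $\mathrm{Visit}(J,L)$.
\begin{enumerate}
\item For each $i\in G(J)$ in turn, replace $L$ by $L\cup(L+e_i)$, adding $i$ to
the witnesses of the shifted states, and then reduce $L$ to the subset given by
Theorem~\ref{T1} for the interval $J$.
\item If $J$ is not a leaf, call $\mathrm{Visit}$ for each child of $J$ with a
copy of $L$.
\item If $J$ is a leaf, take every $(H,v,I)\in L$ with $H\ge1$ and
$t=(V-v)/H\in J$. Record its witness, with the volumes $Y_i(t)$, as a plan of
cost $I+Ht^2$.
\end{enumerate}

By \eqref{param}, every recorded plan is feasible and has the stated cost.

\begin{lem}\label{corr}
If no optimal plan is integral, then the second stage records an optimal plan.
\end{lem}

\begin{proof}
Under this assumption every optimal plan has a price. At any moment let $J$ be
the current node and $D$ the set of suppliers processed on the path to it. We
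show that the following property is maintained along some path from the root to a
leaf:
\begin{quote}
$(*)$ there is an optimal plan $(S,y)$ with price $t\in J$ such that the state of
$S\cap D$ belongs to $L$.
\end{quote}
It holds at the start, because a price lies between the two breakpoints of a
supplier with fractional volume. It is preserved when $i$ joins $D$ and $L$
becomes $L\cup(L+e_i)$. It is also preserved on passing to a child that contains
$t$.

Consider a reduction of $L$. By Lemma~\ref{price}, the number
$s=\sum_{i\in S\cap D}y_i$ lies in $[0,V]$, and by \eqref{param} the suppliers in
$S\cap D$ cost at least $F_L(s)$. By Theorem~\ref{T1}, some retained state, with
witness $S'\subseteq D$, has volume $s$ and cost $F_L(s)$ at some $t'\in J$. Give
the volumes $Y_i(t')$ to the suppliers in $S'$, and leave the volumes $Y_i(t)$ to
those in $S\setminus D$. The resulting plan is feasible and costs no more than
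$(S,y)$. It is therefore optimal, and so has a fractional volume $y'_j$. This
volume equals $t'-b_j$ or $t-b_j$, so the price of the new plan is $t'$ or $t$.
Both lie in $J$, and $(*)$ holds for the new plan.

After step~1 at the leaf, $D$ contains all suppliers, so the state $(H,v,I)$ of
$S$ is in $L$. The plan has a fractional volume, hence $H\ge1$. By
Lemma~\ref{price} and \eqref{param}, $v+Ht=V$ and $I+Ht^2$ is the optimal cost.
Step~3 records a plan of this cost.
\end{proof}

Let us count the operations. The nodes of one level have disjoint interiors, so a
supplier fails to be settled on at most two of them. It therefore belongs to
$G(J)$ for at most four nodes of the next level, and
\begin{equation}\label{tree}
\sum_J|G(J)|=O(n\log n).
\end{equation}
The tree and the sets $G(J)$ are built in $O(n\log n)$ operations by sorting the
breakpoints and passing the unsettled suppliers downwards. By Theorem~\ref{T1},
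every list has $O(V\log n)$ states. A shift by $e_i$ preserves the lexicographic
order, so the lists are kept sorted by merging. By Lemma~\ref{comp}, one
iteration of step~1 costs $O(V\log^2n)$, and all of them together cost
$O(nV\log^3n)$. Copying and step~3 cost $O(V\log n)$ at each of the $O(n)$ nodes.
A witness is stored as its last supplier and a pointer to an earlier witness, and
only the best plan is written out. Since $V=cP$, we arrive at the main result.

\begin{thm}\label{T2}
For nonnegative integer data, an optimal solution of the single-delivery problem
\eqref{obj}--\eqref{one} can be found in $O(ncP\log^3n)$ arithmetic operations.
\end{thm}

The factor $c$ cannot be replaced by a power of $\log c$ unless
$\mathsf{P}=\mathsf{NP}$, because the problem is NP-hard even for demand $P=1$.
Indeed, take a subset sum instance with target $B$ and numbers $1\le w_i\le B$.
Put $\lambda=P=1$, $c=2B^2$, $m_i=0$, $M_i=1$, $\alpha_i=w_i^2$ and
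$\beta_i=2B(B-w_i)$. In \eqref{obj}, a delivery of volume $x$ then costs
$2B^2x+(Bx-w_i)^2$. So the optimum is at least $2B^2$, with equality exactly when
some of the $w_i$ sum to $B$.

\sect{\S 4. Repeated deliveries}

We now drop condition \eqref{one} and assume that $m=\min_im_i\ge1$. The scaling
of \S2 is kept. There are finitely many admissible vectors $(r_i)$, so an optimal
plan exists. Every delivery has positive cost, so none can be removed from an
optimal plan without violating \eqref{dem}. Such a plan therefore has at most
\[
K=\lceil P/m\rceil
\]
deliveries. By strict convexity, the deliveries of one supplier are equal. If
supplier $i$ makes $r\ge1$ deliveries of total volume $y$, where
$rl_i\le y\le u_i$, it costs
\[
g_i(r,y)=a_ir+2b_iy+y^2/r .
\]
Call the supplier \emph{free} if $rl_i<y<u_i$. Put
$K_i=\min\{K,\lfloor u_i/l_i\rfloor\}$ and $C_i=\min_{1\le r\le K_i}g_i(r,u_i)$.
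In an optimal plan, the volume and cost of a supplier that is not free form one
of the pairs
\begin{equation}\label{rigid}
(rl_i,\ rf_i(l_i)),\quad 0\le r\le K_i,\qquad\text{or}\qquad(u_i,\ C_i).
\end{equation}
The best plan composed of such pairs $(y,\gamma)$ is found in $O(nKV)$ operations
from the recursion
$\psi_i(s)=\min_{(y,\gamma)}\{\gamma+\psi_{i-1}(\max\{0,s-y\})\}$.

Suppose now that an optimal plan has a free supplier. Since
$\partial g_i/\partial y=2(b_i+y/r)$, the exchanges in the proof of
Lemma~\ref{price} show that the total volume is $V$ and that there is a price $t$
such that every free supplier $i$ makes deliveries of size $t-b_i$. The joint
bound in \eqref{cap} limits their number to $\lfloor u_i/(t-b_i)\rfloor$. This
limit may change many times as $t$ varies, but five of its values are enough. Put
\[
E_i=\max\{l_i,\sqrt{a_i}\},\qquad q_i=\min\{\lfloor u_i/E_i\rfloor,\,2K\},
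\]
and let $R_i$ consist of the positive numbers among $\lfloor q_i/2\rfloor$,
$q_i-2$, $q_i-1$, $q_i$, $q_i+1$. The number $q_i$ is found by $O(K)$ comparisons
of $q^2E_i^2$ with $u_i^2$.

\begin{lem}\label{five}
If supplier $i$ is free in an optimal plan and makes $r$ deliveries of size $z$,
then there is $\rho\in R_i$ with $r\le\rho$ and $\rho z<u_i$.
\end{lem}

\begin{proof}
We omit the index $i$ and put $y=rz$. First we show that
\begin{equation}\label{eoq}
(r-1)E<y<(r+1)E .
\end{equation}
If $y\ge(r+1)E$, the same volume can be brought in $r+1$ deliveries, and the cost
changes by $a-y^2/(r(r+1))<a-E^2\le0$. If $y\le(r-1)E$, then $r\ge2$, and
$y\ge rl$ forces $E=\sqrt a>0$. Passing to $r-1$ deliveries then changes the cost
by $y^2/(r(r-1))-a<0$. Both cases contradict optimality.

From \eqref{eoq}, $y<u$ and $r\le K$ we get $r\le q+1$ and $z<E(1+1/r)$. If
$r\ge q-2$, take $\rho=r$. If $r\le q/2$, take $\rho=\lfloor q/2\rfloor$; then
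$z<2E$ and $\rho z<qE\le u$. If $q/2<r<q-2$, take $\rho=q-2$; then
$\rho z<(q-2)(1+2/q)E<qE\le u$.
\end{proof}

Redefine the breakpoints of supplier $i$ as $b_i+l_i$ and the numbers
$b_i+u_i/\rho$ with $\rho\in R_i$. Build the tree and the sets $G(J)$ as in \S3.
There are at most six breakpoints per supplier, so \eqref{tree} still holds. By
Lemma~\ref{five}, the price of an optimal plan with a free supplier lies strictly
between two breakpoints. In particular, the tree is not needed if all breakpoints
coincide.

For $i\in G(J)$, let $\rho_i(J)$ be the largest $\rho\in R_i$ with
$J\subseteq[b_i+l_i,\,b_i+u_i/\rho]$, or $0$ if there is none. The \emph{options}
of supplier $i$ are the triples
\begin{gather*}
r\cdot(0,\,l_i,\,f_i(l_i)),\quad 0\le r\le K_i;\qquad\qquad(0,\,u_i,\,C_i);\\
r\cdot(1,\,-b_i,\,a_i-b_i^2),\quad 1\le r\le\rho_i(J).
\end{gather*}
For every $t\in J$, an option $(H,v,I)$ describes deliveries that satisfy
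\eqref{cap} and have volume $v+Ht$ and cost $I+Ht^2$. Conversely, in an optimal
plan with price $t\in J$, supplier $i$ uses one of its options. If it is not
free, this follows from \eqref{rigid}. If it is free and makes $r$ deliveries,
Lemma~\ref{five} gives $\rho\in R_i$ with $\rho\ge r$ and
$b_i+l_i<t<b_i+u_i/\rho$. Neither of these two breakpoints is interior to $J$, so
$J$ lies between them and $r\le\rho_i(J)$.

At a node $J=[\tau,\tau']$ we keep a table in place of the list $L$. It is
indexed by the $O(KV)$ integer pairs $(H,v)$ with
\[
0\le H\le K,\qquad 0\le v+H\tau\le V.
\]
The entry $\Phi(H,v)$ is the least $I$ such that $(H,v,I)$ is a sum of options,
one for each processed supplier, and is $+\infty$ if there is no such sum. Every
option has $H\ge0$ and $v+H\tau\ge0$, and $\tau$ does not decrease on passing to
a child. A sum that has left the index range therefore never returns to it, and
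each table is determined by the previous one.

To process a supplier we compute, for each of its two families of options, the
values
\[
\min_{r_1\le r\le r_2}\{\Phi(w-rd)+r\gamma\}
\]
at all indices $w$, where $d$ is $(0,l_i)$ or $(1,-b_i)$ and $\gamma$ is the
corresponding third component. Along a line $w_0+jd$ these are, up to the term
$j\gamma$, the minima of the sequence $\Phi(w_0+jd)-j\gamma$ over a sliding
window. A monotone queue finds them in linear time, as in the bounded knapsack
problem \cite{Pf}. The option $(0,u_i,C_i)$ is a single shift. So processing a
supplier, or passing to a child, takes $O(KV)$ operations.

At a leaf $J$, every finite entry with $H\ge1$ and $t=(V-v)/H\in J$ gives a
feasible plan of cost $\Phi(H,v)+Ht^2$, recovered by pointers as in \S3. Take an
optimal plan with a free supplier and a leaf containing its price $t$. The
options of this plan sum to a triple $(H,v,I)$ with $1\le H\le K$ and
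$0\le v+H\tau\le v+Ht=V$. The entry $(H,v)$ yields the same $t$, and
$\Phi(H,v)\le I$, so it gives an optimal plan. We return the cheapest of the
plans found at the leaves and the best plan composed of the pairs \eqref{rigid}.
Together with \eqref{tree}, this gives the following bound.

\begin{thm}\label{T3}
For nonnegative integer data with $m=\min_im_i\ge1$, an optimal solution of
problem \eqref{obj}--\eqref{cap} can be found in $O(ncP\lceil P/m\rceil\log n)$
arithmetic operations.
\end{thm}

Since $K\le N+1$, the factor $N^3c^2\sum_i(M_i-m_i)$ of \cite{BS} is replaced by
at most $(N+1)\,c\,n\log n$. Theorem~\ref{T1} was not used in this section,
because the costs $C_i$ and the new breakpoints need not be integers. We do not
know whether the factor $K$ can be reduced to a power of a logarithm.

\end{document}
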